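# A Golden-Ratio Threshold for Private Online Optimization in the Realizable Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private online convex optimization against an oblivious adversary when some point has zero loss in every round. Asi, Feldman, Koren and Talwar proved regret $\widetilde O(d^{3/2}/\varepsilon)$ for Lipschitz losses and $\widetilde O((dT)^{1/3}\varepsilon^{-2/3})$ for smooth losses, while the known lower bound is the offline rate $\sqrt d/\varepsilon$. We determine how much smoothness is needed to reach the offline rate. For losses with $\alpha$-Hölder gradients, it is attainable at all horizons, up to logarithms and an arbitrarily small power of $d$, if and only if $\alpha\ge(\sqrt5-1)/2$. Below this threshold, every private algorithm pays an additional factor of about $(\varepsilon T/\sqrt d)^{(1-\alpha-\alpha^2)/(3+2\alpha)}$ for $\sqrt d/\varepsilon\le T\le d/\varepsilon$, and we give an algorithm that matches this exponent.

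## 1 Introduction

We consider differentially private online convex optimization (DP-OCO) over the unit ball of $\mathbb R^d$. In each of $T$ rounds, an algorithm plays a point $x_t$ and pays $\ell_t(x_t)$ for a nonnegative convex loss $\ell_t$. The whole sequence of plays must be private with respect to any single loss. The problem is *realizable* if one point has zero loss throughout.

Asi, Feldman, Koren and Talwar [AFKT23] showed that realizability helps considerably. They obtained regret $\widetilde O(d^{3/2}/\varepsilon)$ for Lipschitz losses and $\widetilde O((dT)^{1/3}\varepsilon^{-2/3})$ for smooth losses, and left open the polynomial gap to the offline lower bound $\sqrt d/\varepsilon$.

Their two loss classes are the endpoints of a standard scale: losses with $\alpha$-Hölder gradients, such as $\operatorname{dist}(x,K)^{1+\alpha}$ for a convex set $K$. We ask where on this scale the gap can be closed. The answer changes at an interior point,
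$$\alpha^\star=\frac{\sqrt5-1}{2}\approx0.618 .$$
For example, the offline rate is essentially attainable for the losses $\operatorname{dist}^{5/3}$, and is not attainable for $\operatorname{dist}^{3/2}$.

### 1.1 Contributions

Throughout, we assume $T\ge\sqrt d/\varepsilon$ and write
$$\kappa=\max\{0,\,1-\alpha-\alpha^2\},\qquad \tau=\varepsilon T/\sqrt d .$$

- **A lower bound below the threshold.** For $\alpha<\alpha^\star$, every $(\varepsilon,\delta)$-DP algorithm has regret polynomially larger than $\sqrt d/\varepsilon$ on some realizable sequence fixed in advance (Theorem 2).
- **The offline rate at and above the threshold.** For $\alpha\ge\alpha^\star$ and any $\xi>0$, regret $\widetilde O(d^{1/2+\xi}/\varepsilon)$ is attainable at every horizon (Theorem 1).
- **Matching exponents in high dimension.** For $\alpha<\alpha^\star$, the two theorems agree up to $d^\xi$ and logarithms whenever $T\le d^{(6+3\alpha)/(6+2\alpha)}/\varepsilon$. This includes all $T\le d/\varepsilon$.

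| Regime | Lower bound | Upper bound |
|---|---|---|
| $\alpha\ge\alpha^\star$, all $T$ | $\sqrt d/\varepsilon$ | $\sqrt d/\varepsilon$ |
| $\alpha<\alpha^\star$, $T\le d/\varepsilon$ | $\tau^{\kappa/(3+2\alpha)}\sqrt d/\varepsilon$ | $\tau^{\kappa/(3+2\alpha)}\sqrt d/\varepsilon$ |
| $\alpha<\alpha^\star$, $T$ large | $d^{\kappa/(6+2\alpha)}\sqrt d/\varepsilon$ | $d^{\kappa/2}\sqrt d/\varepsilon$ |

*Table 1: Total regret bounds in this work, omitting logarithms and the factor $d^\xi$.*

The threshold comes from two competing costs. Suppose that the adversary reveals $k=\gamma^{-2}$ directions in turn, each with margin $\gamma$. An algorithm that accepts fresh noise of norm $\rho$ with each direction pays about $(\sqrt d/\varepsilon)\gamma^\alpha/\rho$ to learn them. The adversary also imposes hidden constraints that penalize noise, and keeping $k$ noise vectors within these costs about $(\sqrt{dk}/\varepsilon)\rho^{1+\alpha}$. The costs balance at $\rho=\gamma^\theta$, where $\theta=(1+\alpha)/(2+\alpha)$. Their common value $(\sqrt d/\varepsilon)\gamma^{\alpha-\theta}$ grows as $\gamma\to0$ exactly when $\alpha^2+\alpha<1$.

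### 1.2 Related work

The closest work is [AFKT23], whose smooth bound uses DP-FTRL [KMS+21]. Without realizability, lazy algorithms give regret $\widetilde O(\sqrt T+\sqrt d\,T^{1/3}\varepsilon^{-2/3})$ [AKLT24]. Recently, [AFK+26] obtained $\widetilde O(d^2\sqrt T+d^5/\varepsilon)$, and [LY26] obtained small-loss bounds for experts. Lower bounds above the offline rate are known for experts against adaptive adversaries [AFKT23b, LY26] and for a family of low-switching algorithms [AKLT24]. We know of no earlier one for unrestricted DP-OCO algorithms against oblivious adversaries. Private *stochastic* optimization has been studied under interpolation [ACCD22] and under Hölder smoothness with low noise [WLYZ22]. In the latter bounds, the privacy term does not depend on $\alpha$.

Our algorithm takes from [AFKT23] the pairing of Gibbs sampling with the sparse vector technique, and from [GLL22] the privacy of strongly log-concave sampling. Its nested epochs follow the tree mechanism [DNPR10], and its conditioning step is a discrete form of stochastic localization [Eld13]. Our lower bound uses fingerprinting [BUV14, DSS+15] in its score-attack form [CWZ23]. Related arguments are known for PCA [DTTZ14] and covariance estimation [Nar24, PH24], and online-to-offline separations for other private problems appear in [JRSS23].

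## 2 Preliminaries

Let $\mathbb B$ be the Euclidean unit ball. For $\alpha\in(0,1]$, let $\mathcal F_\alpha$ be the class of convex $\ell:\mathbb R^d\to[0,\infty)$ with $\|\nabla\ell(x)-\nabla\ell(y)\|\le\|x-y\|^\alpha$ for all $x,y$. Let $\mathcal F_0$ be the class of nonnegative convex $1$-Lipschitz functions. We put
$$p=1+\alpha,\qquad\theta=\frac{p}{p+1},\qquad\text{so that}\qquad 1-p\theta=\theta-\alpha=\frac{1-\alpha-\alpha^2}{2+\alpha}.$$

The adversary fixes $\ell_1,\dots,\ell_T\in\mathcal F_\alpha$ in advance, and the algorithm chooses $x_t\in\mathbb B$ after seeing $\ell_1,\dots,\ell_{t-1}$. A sequence is realizable if some $x^\star\in\mathbb B$ has $\ell_t(x^\star)=0$ for all $t$. The regret is then $\sum_t\ell_t(x_t)$.

**Definition 1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all sequences $S,S'$, realizable or not, that differ in one loss.

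We assume $\varepsilon\le1$. Two facts relate losses to distances.

- If $\ell\in\mathcal F_\alpha$ vanishes on $K$, then $\ell\le\operatorname{dist}(\cdot,K)^p$. For $\alpha>0$, this holds because $\nabla\ell=0$ on $K$.
- For nonempty closed convex $K$, the function $\frac14\operatorname{dist}(\cdot,K)^p$ lies in $\mathcal F_\alpha$. For $\alpha>0$, its gradient is $\frac p4\|w\|^{\alpha-1}w$, where $w=x-\Pi_Kx$ is $1$-Lipschitz in $x$, and $w\mapsto\|w\|^{\alpha-1}w$ is $\alpha$-Hölder with constant $2$.

### 2.1 Background on privacy and concentration

**Lemma 1** (Sparse vector; [DR14], Theorems 3.23 and 3.24). *There is an $\varepsilon_0$-DP algorithm, AboveThreshold, that compares up to $T$ queries of sensitivity $1$ with a threshold and halts at its first positive answer. With probability $1-\beta$, all its comparisons are correct up to $8\log(2T/\beta)/\varepsilon_0$.*

We write $\mu(F)$ for the mean of $F$ under $\mu$. The next two lemmas are standard, and Appendix A gives the details.

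**Lemma 2.** *Let $\mu\propto\exp(-\|z\|^2/2-U(z))$ with $U$ convex.*

1. *If $F$ is real and $G$-Lipschitz, then $\mu(e^{s(F-\mu(F))})\le e^{s^2G^2/2}$ for all $s\in\mathbb R$.*
2. *If $F$ is a $G$-Lipschitz map and $\mu(F\in S)\ge e^{-2D}$, then $\operatorname{dist}(F,S)\le4G\sqrt D$ with probability at least $1-e^{-D}$.*
3. *If $Z=\log(d\mu/d\mu')$ is $G$-Lipschitz, then $\mu(e^{sZ})\le e^{s(s+1)G^2/2}$ for $s\ge0$.*

**Lemma 3** (Tracing). *Let $Y$ be the output of an $(\varepsilon,\delta)$-DP algorithm on independent inputs $Z_1,\dots,Z_T$, and let $Z_t'$ be an independent copy of $Z_t$. If $\mathbb EF(Z_t,y)=0$ for every $y$, then*
$$|\mathbb EF(Z_t,Y)|\le2\varepsilon\,\mathbb E|F(Z'_t,Y)|+2\delta\,\mathbb E\sup_y|F(Z_t,y)|.$$

## 3 Faster rates for Hölder-smooth losses

The algorithm draws its plays from a Gibbs distribution in stages, from coarse to fine, and repeats the fine stages more often. Recent losses need a large weight in order to move the plays. If they acted on the played point at this weight, every finer draw would reveal too much about them. We therefore let them act mostly on hidden copies of the played point. A symmetry argument shows that the played point still behaves like its copies.

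**Theorem 1.** *For every $\xi>0$ there is a constant $C_\xi$ such that the following holds. For all $\alpha\in[0,1]$ and $\delta\in(0,1)$, some $(\varepsilon,\delta)$-DP algorithm has, on every realizable sequence in $\mathcal F_\alpha$, expected regret at most*
$$C_\xi\,\frac{d^{1/2+\xi}\log^2(2dT/\delta)}{\varepsilon}\,\min\big\{\tau^{1/(3+2\alpha)},\,d^{1/2}\big\}^{\kappa}.$$

### 3.1 The algorithm

Let $K_t$ be the zero set of $\ell_t$ in $\mathbb B$, or $\mathbb B$ itself if that set is empty, and let $f_t=\operatorname{dist}(\cdot,K_t)$. It suffices to bound $\sum_tf_t(x_t)^p$.

**Parameters.** Fix $J=\lceil9/\xi\rceil$. In this section, all constants depend only on $J$. Choose a finest scale $\gamma_*\in[d^{-(2+\alpha)/2},1]$ and set
$$b=\gamma_*^{-1/J},\quad B=\lceil C_*b^2\rceil,\quad\Lambda=C_{**}\log(2dT/\delta),\quad\lambda=dB\Lambda,\quad h=\frac{\varepsilon\,\gamma_*^{(\theta-\alpha)_+}}{B\Lambda^2\sqrt d}.$$
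Here $C_*$ is large, and $C_{**}$ is large given $C_*$. For $0\le j\le l\le J$, let
$$\gamma_j=b^{-j},\quad\sigma_j=\frac{\gamma_j^\theta}{\sqrt\lambda},\quad\eta_j=\frac h{\sigma_j^2},\quad r_j=\frac{\gamma_j^2}{\sigma_j^2},\quad s_{j,l}=\sigma_l\sqrt{r_j}=\gamma_l^\theta\gamma_j^{1-\theta}.$$
The range of $\gamma_*$ gives $\gamma_*^{1-\theta}\ge d^{-1/2}$, and hence $r_j\ge B\Lambda$.

For $c>0$, define $\phi_c(\rho)=\int_0^\rho\min(s,c)^\alpha ds$. This function is convex, increasing and $c^\alpha$-Lipschitz, and
$$\tfrac12\rho\min(\rho,c)^\alpha\le\phi_c(\rho)\le\rho\min(\rho,c)^\alpha .$$

**The tree of copies.** Nodes are strings $v=v_0\cdots v_l$ over $\{0,\dots,J\}$ with $l\le J$. The leaves are those with $l=J$. Node $v$ has a position
$$y_v=y_{\mathrm{parent}(v)}+\sigma_lz_v\in\mathbb R^d,$$
where the empty string has position $0$. Let $u_j$ be the string of $j+1$ copies of $J$, and let $\mathcal T_j$ be the subtree rooted at $u_j$. The algorithm plays the leaf $u_J$.

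A *configuration* of $\mathcal T_j$ lists the positions of its nodes. Given the position of the parent of $u_j$, we identify it with the increments $z=(z_v)_{v\in\mathcal T_j}$. Each position is $\sqrt{J+1}\,\sigma_j$-Lipschitz in $z$.

Let $\mathcal V_j$ be the set of leaves of $\mathcal T_j$ whose symbols are all at least $j$. For $v\in\mathcal V_j$, put $c_j(v)=s_{j,l}$, where $l\in\{j,\dots,J\}$ is the largest index such that none of $v_{j+1},\dots,v_l$ equals $j$. Define
$$g_{j,t}=\frac{\eta_j}{|\mathcal V_j|}\sum_{v\in\mathcal V_j}\phi_{c_j(v)}(f_t(y_v)),\qquad\Phi_{j,t}=\max_{v\in\mathcal V_j}\phi_{\gamma_j}(f_t(y_v)),$$
and $g_{j,I}=\sum_{t\in I}g_{j,t}$. Since $\mathcal V_l\subseteq\mathcal V_j$ and $c_l(v)\le\gamma_l$,
$$g_{l,t}\le\eta_l\Phi_{j,t}\qquad(l\ge j).\tag{1}$$

Finally, let $n_j=\gamma_j^{1-\alpha}/h$ and $\Delta=\Lambda/\varepsilon$. The constant $\Gamma\ge2$ is specified in the proof of Lemma 6.

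> **Algorithm 1: Epoch$(j,\mu)$.** Here $\mu$ is a distribution on configurations of $\mathcal T_j$. Repeat $B$ times:
>
> 1. Draw $y\sim\mu$ and start a *child*, which is an epoch of level $j+1$. If $j<J$, the child is Epoch$(j+1,\mu^y)$, where $\mu^y$ is the conditional law under $\mu$ of the configuration of $\mathcal T_{j+1}$ given $y_{u_j}$. If $j=J$, the child plays $\Pi_{\mathbb B}(y_{u_J})$ in each of its rounds.
> 2. Give the child an *alarm*: a new instance of AboveThreshold with parameter $\varepsilon/(2J+2)$ and threshold $n_j+\Delta$. After each round, query it with the number of the child's rounds so far in which $f_t(x_t)>\Gamma\gamma_j$.
> 3. The child *finishes* when its alarm rings or it completes its own loop. Its running descendants are then discarded.
> 4. Let $I$ be the child's rounds. Replace $\mu$ by the distribution proportional to $e^{-g_{j,I}}\mu$.

We run Epoch$(0,\mu)$ with standard Gaussian increments, and play $0$ if this root epoch ever completes its loop.

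Each $g_{a,t}$ is a sum over leaves, so sibling subtrees are independent given the position of their parent. Consequently, every level-$l$ distribution has the form in Lemma 2. Its potential $U$ consists of terms $g_{a,t}$ with $a\le l$, restricted to the leaves of $\mathcal T_l$.

**The long-horizon variant.** When $\gamma_*=d^{-(2+\alpha)/2}$, we have $r_J=B\Lambda$, and we modify the last level. A level-$J$ epoch repeats its loop $B_J=\lceil20r_J\rceil$ times. The alarm of each of its children is queried with $\sum_t\min(1,f_t(x_t)/\gamma_J)^p$, summed over the child's rounds, and we redefine $n_J=2/(\eta_J\gamma_J^p)$.

### 3.2 Analysis

**Privacy.** Consider two inputs that differ in round $t$, and the transcript of all draws and alarm answers. Its density has one factor for each draw and one for each alarm. Given the transcript, round $t$ affects the queries of at most $J+1$ alarms, each by at most $1$. The alarms thus contribute at most $\varepsilon/2$ to the log-likelihood ratio.

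Consider a level-$l$ draw after round $t$. Let $a\le l$ be the deepest level whose current epoch contains $t$. Round $t$ enters the draw only through $g_{a,t}$, restricted to the leaves of $\mathcal T_l$. These leaves have $c_a(v)\le s_{a,l}$. The log-likelihood ratio of the draw is therefore Lipschitz in $z$ with constant $G_{a,l}=2\sqrt{J+1}\,\eta_as_{a,l}^\alpha\sigma_l$.

In either variant, a level-$a$ epoch contains at most $CB\Lambda(\gamma_a/\gamma_l)^2$ draws of level $l$. Moreover,
$$\frac{\gamma_a^2}{\gamma_l^2}\,\eta_a^2s_{a,l}^{2\alpha}\sigma_l^2=h^2\lambda\,\gamma_a^{2(p-(p+1)\theta)}\gamma_l^{2(p\theta-1)}=h^2\lambda\,\gamma_l^{2(\alpha-\theta)}.\tag{2}$$
Hence the squared Lipschitz constants of all draws always sum to at most $V=C\varepsilon^2/\Lambda^2$.

Applying Lemma 2(3) conditionally to each draw, and then a Chernoff bound, shows that the draws contribute at most $V/2+\sqrt{2V\log(1/\delta)}\le\varepsilon/2$ with probability $1-\delta$. This proves $(\varepsilon,\delta)$-DP.

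**Utility.** Fix a realizable sequence. The first lemma shows that controlling the copies controls every leaf of $\mathcal V_j$.

**Lemma 4.** *Let $\mu^0$ be the initial distribution of a level-$j$ epoch, and let $\bar f_t=\mu^0(f_t(y_{u_J}))$. There are constants $C_1,C_2$ such that, outside a set of $\mu^0$-measure $e^{-5r_j}$, all $t\le T$ satisfy*
$$|f_t(y_{u_J})-\bar f_t|\le C_1\gamma_j\qquad\text{and}\qquad\eta_j\Phi_{j,t}\le C_2\,g_{j,t}.$$

*Proof.* The potential of $\mu^0$ involves only terms $g_{a,t}$ with $a<j$. So $\mu^0$ is invariant under exchanging two sibling subtrees whose roots end in symbols that are at least $j$.

Let $v,v'\in\mathcal V_j$ differ only in position $l$, and condition on the increments along their common prefix. Then $f_t(y_v)-f_t(y_{v'})$ has mean zero by this symmetry, and it is $\sqrt{2J+2}\,\sigma_l$-Lipschitz in the remaining increments. We use Lemma 2(1), a union bound and $r_j\ge\Lambda$. For a large $C_1\ge1$, outside measure $e^{-5r_j}$, the first claim holds and
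$$|f_t(y_v)-f_t(y_{v'})|\le C_1s_{j,l}\quad\text{for all such }v,v'\text{ and all }t.$$

For the second claim, take $v\in\mathcal V_j$ and $\rho=f_t(y_v)$. Let $l$ be the smallest index in $\{j+1,\dots,J\}$ with $\rho\ge2C_1s_{j,l}$, and obtain $v'$ from $v$ by setting $v'_l=j$. If there is no such index, take $l=J+1$ and $v'=v$. In both cases,
$$f_t(y_{v'})\ge\rho/2,\qquad c_j(v')\ge s_{j,l-1},\qquad\min(\rho,\gamma_j)\le2C_1s_{j,l-1}.$$
The last inequality follows from the minimality of $l$ and $s_{j,j}=\gamma_j$. Thus $\phi_{c_j(v')}(f_t(y_{v'}))\ge\phi_{\gamma_j}(\rho)/(8C_1)$, and we may take $C_2=8C_1|\mathcal V_0|$. ∎

The second lemma passes a set of configurations from an epoch to its child.

**Lemma 5.** *Let $\mu$ be a level-$l$ distribution with $l<J$, and let $\mu(A)\ge e^{-D}$ with $D\ge1$. Let $A^+$ be the set of restrictions of members of $A$ to $\mathcal T_{l+1}$. With probability at least $1-e^{-D}$ over $y\sim\mu$,*
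$$\mu^y(A^+)\ge\exp(-20D\sigma_l^2/\sigma_{l+1}^2).$$

*Proof.* Index the conditional laws by $w=y_{u_l}$. As a density on positions, $\mu^w$ depends on $w$ only through its normalization and the factor $\exp(-\|y_{u_{l+1}}-w\|^2/2\sigma_{l+1}^2)$. Cauchy–Schwarz and Lemma 2(3) with $s=1$ give
$$\mu^{w'}(A^+)^2\le\mu^w(A^+)\exp(\|w-w'\|^2/\sigma_{l+1}^2).$$
The mean of $\mu^w(A^+)$ is at least $e^{-D}$. Hence the set $S=\{w':\mu^{w'}(A^+)\ge e^{-2D}\}$ has probability at least $e^{-D}-e^{-2D}\ge e^{-2D}$. By Lemma 2(2), $w$ is within $4\sigma_l\sqrt D$ of $S$ with probability $1-e^{-D}$. The claim follows. ∎

We now bound the number of children that finish. For a level-$j$ distribution $\mu$, the *cost* of an interval $I$ is $-\log\mu(e^{-g_{j,I}})$. The costs of successive children, each measured under the parent's distribution when that child starts, add up to the cost of their union under the parent's initial distribution.

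Consider a child of a level-$j$ epoch.

- It is *funded* if the earlier children of its parent have total cost at most $r_j$.
- Its *window* is the longest interval that begins at its first round and has cost at most $r_j/B$.

Both notions are determined before the draw that starts the child. This is where we use that the adversary is oblivious.

By Lemma 1, the following holds with probability $1-1/T$, and we work on this event. No alarm rings while its query is below $n_j$, and no query exceeds $n_j+3\Delta$.

**Lemma 6.** *With probability $1-O(1/T)$, every level-$j$ epoch, for $0\le j\le J$, has the following property. If it completes its loop, then its children have total cost greater than $r_j$.*

*Proof.* We show that no funded child finishes inside its window, apart from the modified last level, which we treat at the end. This suffices. If the total cost were at most $r_j$, all $B$ children would be funded, and each would cost more than $r_j/B$.

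Fix a funded child $e$ of a level-$j$ epoch, with nonempty window $W$. Let $\mu^0$ and $\mu$ be the initial and current distributions of its parent, and put $D=r_j/B\ge\Lambda$. We have $\mu\le e^{r_j}\mu^0$ and $\mu(g_{j,W}\le2D)\ge e^{-D}-e^{-2D}$. By Lemma 4, the set
$$A_j=\Big\{\eta_j\sum_{t\in W}\Phi_{j,t}\le2C_2D,\ \ |f_t(y_{u_J})-\bar f_t|\le C_1\gamma_j\ \text{for all }t\Big\}$$
has $\mu(A_j)\ge e^{-2D}$.

For $l\ge j$, let $A_l$ be its restriction to $\mathcal T_l$, and let $D_l=D\sigma_j^2/\sigma_l^2$. By (1), $g_{l,W}\le2C_2D_l$ on $A_l$. So the updates in step 4 that use rounds of $W$ reduce the mass of $A_l$ by a factor of at most $e^{2C_2D_l}$.

Alternate this bound with Lemma 5. We obtain a constant $C_3\ge1$ such that every level-$l$ distribution held by $e$ or its descendants at the start of a round of $W$ gives $A_l$ mass at least $e^{-C_3D_l}$. By Lemma 2(2), every position $y_{u_J}$ used in those rounds is within $4\sigma_J\sqrt{C_3D_J}\le4\sqrt{C_3}\,\gamma_j$ of $A_J$. Over all choices of $e$, this uses at most $(J+1)^2T$ events, each of which fails with conditional probability at most $e^{-\Lambda}$.

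*The alarm of $e$ is silent in $W$.* Put $\Gamma=2C_1+1+4\sqrt{C_3}$. If $\bar f_t\le(C_1+1)\gamma_j$, then $f_t(x_t)\le\Gamma\gamma_j$, since projecting onto $\mathbb B$ does not increase $f_t$. Every other round has $\Phi_{j,t}\ge\gamma_j^p/2$ on $A_j$. The number of such rounds in $W$ is at most
$$\frac{4C_2D}{\eta_j\gamma_j^p}=\frac{4C_2n_j}{B}<n_j .$$

*The epoch $e$ does not complete its loop in $W$.* This is only relevant for $j<J$. Under the initial distribution of $e$, the cost of $W$ is at most
$$(C_3+2C_2)D_{j+1}=(C_3+2C_2)\,b^2r_{j+1}/B\le r_{j+1}.$$
The last step holds for large $C_*$, since $C_1,C_2,C_3$ do not depend on $C_*$. The claim follows from the property in the lemma at level $j+1$, by downward induction on $j$.

It remains to prove that property at level $J$ in the long-horizon variant. For a child of a level-$J$ epoch, define the window $W$ using cost $1/10$. By Markov's inequality applied to $1-e^{-g_{J,W}}$, its draw satisfies $g_{J,W}<1$ with conditional probability at least $5/6$. Call the child good in that case.

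We have $g_{J,t}\ge\frac12\eta_J\min(f_t(x_t),\gamma_J)^p$, so the query of a good child stays below $n_J$ in $W$. A good child that finishes therefore costs more than $1/10$. By the Azuma–Hoeffding inequality, at least half of $B_J$ children are good, except with probability $e^{-\Lambda}$. Their total cost exceeds $r_J$. A union bound over the at most $T$ level-$J$ epochs completes the proof. ∎

*Proof of Theorem 1.* Privacy was shown above. To bound the cost of $[T]$ at the root, use
$$-\log\mu(e^{-g})\le\mu'(g)+\mathrm{KL}(\mu'\|\mu).$$
Take $\mu'$ Gaussian with covariance $(dT)^{-2}I$, centered at the configuration in which every position is $x^\star$. Then $\mathrm{KL}(\mu'\|\mu)\le\lambda/2+Cd\log(2dT)$. Also $\mu'(g_{0,[T]})\le C$, because $\eta_0\sigma_0\le1$. The cost is therefore at most $\lambda=r_0$, and by Lemma 6 the root never completes its loop.

For $1\le j\le J$, there are at most $B^{j+1}\le Cb^2\gamma_j^{-2}$ epochs of level $j+1$. So the rounds with $\Gamma\gamma_j<f_t(x_t)\le\Gamma\gamma_{j-1}$ contribute at most
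$$Cb^2\gamma_j^{-2}(n_j+3\Delta)(\Gamma b\gamma_j)^p\le C'b^4\big(1/h+\Delta\gamma_*^{\alpha-1}\big).$$
Since $\gamma_*^{\theta-1}\le\sqrt d$, we have $B\Lambda\Delta\gamma_*^{\alpha-1}\le1/h$. No round has $f_t(x_t)>\Gamma\gamma_0$. The regret is thus $O(b^4/h+T\gamma_*^p)$.

In the long-horizon variant, the same count applies for $j<J$. The remaining rounds have $f_t(x_t)\le\Gamma\gamma_{J-1}$, and they contribute at most
$$(\Gamma b)^pB^JB_J\gamma_J^p(n_J+3\Delta)\le Cb^2\big(1/h+B\Lambda\Delta\gamma_*^{\alpha-1}\big).$$
The regret is then $O(b^4/h)$. In both variants, the failure events add $O(1)$ to the expectation.

Finally, $b^6\le d^{9/J}\le d^\xi$, so
$$b^4/h=O\big(d^{1/2+\xi}\Lambda^2\gamma_*^{-\kappa/(2+\alpha)}/\varepsilon\big).$$
If $\kappa=0$ or $\tau^{1/(3+2\alpha)}\ge\sqrt d$, use the long-horizon variant. Otherwise take $\gamma_*=\tau^{-(2+\alpha)/(3+2\alpha)}$, for which $T\gamma_*^p=\gamma_*^{-\kappa/(2+\alpha)}\sqrt d/\varepsilon$. ∎

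## 4 Lower bounds

We now show that the exponent in (2) cannot be avoided. The adversary mixes two kinds of rounds. *Hints* force the plays to spread over many directions. *Ladders* penalize plays that do so, by hiding a set of bad directions from every private algorithm. The notation of Section 3 is not used here.

**Theorem 2.** *There is a universal constant $C$ such that the following holds. Let $\alpha\in[0,1]$, $\delta\le\varepsilon/d^3$ and $d\ge C\log^8(2d/\varepsilon)$. Every $(\varepsilon,\delta)$-DP algorithm has, on some realizable sequence in $\mathcal F_\alpha$, expected regret at least*
$$\frac{\sqrt d}{C\varepsilon\log^C(2d/\varepsilon)}\,\min\big\{\tau^{1/(3+2\alpha)},\,d^{1/(6+2\alpha)}\big\}^{\kappa}.$$
*The losses can be taken $1$-Lipschitz on $\mathbb B$.*

### 4.1 The adversary

Let $\Lambda=C_0\log(2d/\varepsilon)$ for a large universal $C_0$. Let $k=4^I$ satisfy $k^{1-\theta/2}\le\sqrt d/\Lambda^4$, and set
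$$\gamma=\frac1{8\sqrt k},\qquad\nu=\frac{k^{-(1-\theta)/2}}{\Lambda^4},\qquad n=\Big\lfloor\frac{\nu\sqrt d}\varepsilon\Big\rfloor .$$
The condition on $k$ says that $k/d\le\nu^2$. There are $k$ phases of $n$ rounds each, and all later losses are zero.

Put $q=\lceil2\log_2d\rceil$ and $r=\lfloor d/(2q(I+1))\rfloor\ge d/\Lambda^2$. Split the coordinates into blocks $0,\dots,q$. Each of the first $q$ blocks has size $r$, and block $q$ holds the rest. Let $S$ be the diagonal matrix equal to $2^{-s}$ on block $s$.

The adversary independently draws $m_1,\dots,m_k\sim N(0,I_d/d)$ and Haar orthogonal matrices $O_0,\dots,O_I$. Each round $t$ of phase $j$ then independently receives one of the following types.

- **Ladder $i$**, for $0\le i\le I$, with probability $\pi_i=2^i\sqrt d/(\varepsilon kn\Lambda^6)$. Draw a $4d\times d$ standard Gaussian matrix $G_t$, and set
$$A_t=G_tSO_i^\top/\sqrt{4d},\qquad K_t=\{x:\|A_tx\|\le2^{1-q}\}.$$
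- **Hint**, with the remaining probability. Draw $g_t\sim N(0,I_d/d)$, and set
$$z_t=m_j+g_t,\qquad K_t=\{x:\langle z_t,x\rangle\ge\gamma\}.$$

Since $\sum_i\pi_i\le4/\Lambda^2$, a round is a hint with probability at least $1/2$. The loss is $\frac14\operatorname{dist}(\cdot,K_t)^p$, or zero if $K_t$ misses $\mathbb B$. It is $1$-Lipschitz on $\mathbb B$. Given the $m_j$ and $O_i$, the rounds are independent, and we always apply Lemma 3 under this conditioning.

Let $P_i$ be the projection onto the span of the columns of $O_i$ in block $0$. Define
$$\chi_t=\begin{cases}\frac12(\gamma-\langle z_t,x_t\rangle)_+&\text{in a hint round,}\\[2pt](\|P_ix_t\|/8-d^{-2})_+&\text{in a round of ladder }i.\end{cases}$$

**Lemma 7.** *If the algorithm has expected regret at most $R$ on every realizable sequence, then $\mathbb E\sum_t\chi_t^p\le4R+e^{-\Lambda}$.*

*Proof.* Let $V$ be the intersection, over $i$, of the spans of the columns of $O_i$ in block $q$. Then $\dim V\ge d/2$. Put $x^\star=P_V\sum_jm_j/(2\sqrt k)$. In a hint round of phase $j$,
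$$2\sqrt k\,\langle z_t,x^\star\rangle=\|P_Vm_j\|^2+\Big\langle P_Vm_j,\sum_{j'\ne j}m_{j'}\Big\rangle+\Big\langle g_t,P_V\sum_{j'}m_{j'}\Big\rangle .$$
Except with probability $O(e^{-cd/k})$, the first term is at least $0.4$ and the other two are at most $0.05$ in absolute value.

We have $d/k\ge\Lambda^8$ and $kn\le d^{3/2}/\varepsilon$. Standard Gaussian tail bounds therefore give an event of probability $1-e^{-\Lambda^7}$, determined by the adversary's draws, on which:

- $\|x^\star\|\le1$;
- every hint satisfies $\|z_t\|\le2$ and $\langle z_t,x^\star\rangle\ge\gamma$;
- every $G_t/\sqrt{4d}$ has all its singular values in $[1/4,2]$.

On this event, $x^\star$ lies in every $K_t$, and $\operatorname{dist}(x_t,K_t)\ge\chi_t$. For a ladder round, the latter holds because
$$\operatorname{dist}(x,K_t)\ge\tfrac12(\|A_tx\|-2^{1-q})\ge\|P_ix\|/8-2^{-q}.$$
Each $\chi_t^p$ has a bounded second moment. By Cauchy–Schwarz, the complementary event contributes at most $e^{-\Lambda}$. ∎

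### 4.2 Analysis

Let $\bar x_j$ be the average play in phase $j$. The first lemma shows that a private algorithm avoids the range of $P_i$ only if its plays are close to a subspace of dimension $O(4^i)$.

**Lemma 8.** *For each $i$, there is a subspace $U_i$, determined by the plays, with $\dim U_i\le4^{i+1}$, such that $w_i=\frac1k\sum_j\operatorname{dist}(\bar x_j,U_i)$ satisfies*
$$\mathbb E\,\frac1k\sum_j\|P_i\bar x_j\|\ge\frac rd\Big(\frac12\mathbb Ew_i-2^id^{-2}\Big).$$

*Proof.* Write $O=O_i$. Let $Q$ be any symmetric matrix determined by the plays, with $\|Q\|_F\le1$, and put $\widetilde Q=O^\top QO$. Let $d_s$ be the size of block $s$, and let $a_s$ be the expected average of the diagonal entries of $\widetilde Q$ in that block. We show that the $a_s$ are nearly equal.

Take a coordinate $a$ in block $s$ and a coordinate $b$ in block $s+1$, and let $\Xi=e_ae_b^\top-e_be_a^\top$. Write $\mathbb E\widetilde Q_{ab}$ as an integral over $O$ and the data. By Haar invariance, it is unchanged if we substitute $Oe^{\omega\Xi}$ for $O$ in both $\widetilde Q$ and the density of the data. We differentiate at $\omega=0$.

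The derivative of $\widetilde Q_{ab}$ is $\widetilde Q_{aa}-\widetilde Q_{bb}$. For a row $g$ of $G_t$ in a round of ladder $i$, the derivative of the log density is $g^\top S^{-1}\Xi Sg=-\frac32g_ag_b$. The law of the other rounds does not depend on $O$. Summing over $a$ and $b$ gives
$$d_sd_{s+1}(a_s-a_{s+1})=\frac32\sum_t\mathbb E\langle\widetilde Q_{s,s+1},H_t\rangle .$$
Here $H_t$ is the $(s,s+1)$ block of $G_t^\top G_t$ in a round of ladder $i$, and is zero otherwise.

In such a round, the entries of $H_t$ are centered and uncorrelated, with variance $4d$. By Lemma 3, each summand has absolute value at most $4\pi_i\varepsilon\sqrt d\,(\mathbb E\|Q\|_F+\delta d/\varepsilon)$. Since $d_s\ge d/\Lambda^2$,
$$d\,|a_s-a_{s+1}|\le6\Lambda^{-2}\,2^i\,(\mathbb E\|Q\|_F+d^{-2}).$$
Now $6q\le\Lambda^2$, and $\mathbb E\operatorname{tr}Q/d$ is a weighted average of the $a_s$. It follows that
$$\frac dr\,\mathbb E\operatorname{tr}(P_iQ)=d\,a_0\ge\mathbb E\big[\operatorname{tr}Q-2^i\|Q\|_F\big]-2^id^{-2}.\tag{3}$$

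Take $Q$ to be the symmetric part of $\frac1k\sum_j\bar x_jv_j^\top$, where $v_1,\dots,v_k\in\mathbb B$ maximize $\operatorname{tr}Q-2^i\|Q\|_F$. Then $\operatorname{tr}(P_iQ)\le\frac1k\sum_j\|P_i\bar x_j\|$. By the minimax theorem, the maximum equals
$$\min_{M=M^\top,\ \|M\|_F\le2^i}\ \frac1k\sum_j\|\bar x_j-M\bar x_j\|.$$
Let $U_i$ be spanned by the eigenvectors of a minimizer $M$ that have eigenvalue at least $1/2$. There are at most $4^{i+1}$ of them, and $\|x-Mx\|\ge\frac12\operatorname{dist}(x,U_i)$ for all $x$. The maximum is thus at least $w_i/2$, and (3) gives the claim. ∎

The second lemma shows that an algorithm that follows the hints cannot stay close to all these subspaces.

**Lemma 9.** *If $\mathbb E\,\frac1k\sum_j(\gamma-\langle m_j,\bar x_j\rangle)_+\le\gamma/4$, then $2^i\,\mathbb Ew_i\ge k^{(1-\theta)/2}$ for some $i\le I$.*

*Proof.* Let $\hat m_j=\mathbb E[m_j\mid\bar x_1,\dots,\bar x_j]$, and put $g_t=0$ in ladder rounds. If phase $j$ has $n'$ hints, then $m_j$ and $\sum_{t\in\text{phase }j}g_t$ have the same conditional mean given the data, namely $\sum z_t/(n'+1)$.

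Let $F=\hat m_j/\|\hat m_j\|$, with $F=0$ if $\hat m_j=0$. Lemma 3 gives
$$\mathbb E\|\hat m_j\|=\mathbb E\langle m_j,F\rangle=\sum_{t\in\text{phase }j}\mathbb E\langle g_t,F\rangle\le n\big(2\varepsilon/\sqrt d+2\delta\big)\le4\nu .$$
Define $u_j=\hat m_j\mathbf 1\{\|\hat m_j\|\le16\nu\}$, so that $\Pr[u_j\ne\hat m_j]\le1/4$.

The vector $m_j$ is independent of $\bar x_1,\dots,\bar x_{j-1}$. Given these, the conditional mean of $u_ju_j^\top$ is therefore at most $I_d/d$. Put $\Sigma=\sum_ju_ju_j^\top$ and $N=256\nu^2$. We have $e^{u_ju_j^\top/N}\preceq I_d+2u_ju_j^\top/N$. Applying the Golden–Thompson inequality once for each $j$, as in [AW02], gives $\mathbb E\operatorname{tr}e^{\Sigma/N}\le d\,e^{2k/(dN)}$. Hence
$$\mathbb E\|\Sigma\|_{\mathrm{op}}\le N\log d+2k/d\le\Lambda\nu^2.\tag{4}$$

By conditional Jensen, the hypothesis also holds with $\hat m_j$ in place of $m_j$. Since $\sqrt{s_+/\gamma}\ge1-(\gamma-s)_+/\gamma$,
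$$\mathbb E\,\frac1k\sum_j\sqrt{\langle u_j,\bar x_j\rangle_+}\ge\sqrt\gamma\,\Big(1-\frac14-\frac14\Big)=\frac{\sqrt\gamma}2.\tag{5}$$

Let $V_{-1}=\{0\}$, let $V_i=U_0+\dots+U_i$ for $0\le i\le I$, and let $V_{I+1}=\mathbb R^d$. Decomposing $\bar x_j$ along this chain gives $\langle u_j,\bar x_j\rangle\le X_jY_j$, where
$$X_j=\sum_{i=0}^{I+1}2^{-i}\|P_{V_i}u_j\|,\qquad Y_j=\sum_{i=0}^{I+1}2^i\operatorname{dist}(\bar x_j,V_{i-1}).$$
For each $i$,
$$\sum_j\|P_{V_i}u_j\|^2\le\min(\dim V_i,k)\,\|\Sigma\|_{\mathrm{op}}\le6\cdot4^i\|\Sigma\|_{\mathrm{op}}.$$
By (4), $\mathbb E\frac1k\sum_jX_j\le\Lambda^2\nu/\sqrt k$. Also $\frac1k\sum_jY_j\le1+2\sum_{i\le I}2^iw_i$. Cauchy–Schwarz and (5) now yield
$$1+2\sum_{i\le I}2^i\,\mathbb Ew_i\ge\frac{\gamma\sqrt k}{4\Lambda^2\nu}=\frac{\Lambda^2}{32}\,k^{(1-\theta)/2}.$$
Since $I+1\le\Lambda$, the claim follows. ∎

*Proof of Theorem 2.* The type and the fresh noise of round $t$ are independent of $x_t$ and of the hidden parameters. If the hypothesis of Lemma 9 fails, Jensen's inequality over the hint rounds gives
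$$\mathbb E\sum_t\chi_t^p\ge\frac{kn}2\Big(\frac\gamma8\Big)^p\ge\frac{\sqrt d}{\varepsilon\Lambda^5}\,k^{(\theta-\alpha)/2}.$$

Otherwise, take $i$ from Lemma 9. Then $\mathbb Ew_i\ge2^{-i}k^{(1-\theta)/2}\ge d^{-1/2}$, so the terms involving $d^{-2}$ are negligible. By Lemma 8 and Jensen's inequality, the rounds of ladder $i$ give
$$\mathbb E\sum_t\chi_t^p\ge\frac{2^i\sqrt d}{\varepsilon\Lambda^6}\Big(\frac{2^{-i}k^{(1-\theta)/2}}{\Lambda^3}\Big)^p\ge\frac{\sqrt d}{\varepsilon\Lambda^{12}}\,k^{(1-p\theta)/2}.$$
The last step uses $2^i\le\sqrt k$ and $1\le p\le2$.

Recall that $1-p\theta=\theta-\alpha$. In both cases, Lemma 7 shows that the worst-case expected regret is at least
$$\frac{\sqrt d}{8\varepsilon\Lambda^{12}}\,k^{(\theta-\alpha)/2}.$$

If $\kappa=0$, take $k=1$. Otherwise take the largest power of $4$ with
$$k^{1-\theta/2}\le\sqrt d/\Lambda^4\qquad\text{and}\qquad k^{(1+\theta)/2}\le\tau .$$
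In both cases $kn\le T$. The theorem follows from
$$\frac{\theta-\alpha}{1+\theta}=\frac{\kappa}{3+2\alpha},\qquad\frac{\theta-\alpha}{2-\theta}=\frac\kappa{3+\alpha},$$
which hold when $\kappa>0$. ∎

## 5 Conclusion

In the realizable regime, private online optimization is essentially as cheap as private offline optimization exactly when the Hölder exponent is at least $(\sqrt5-1)/2$. Several questions remain. Below the threshold, our bounds do not match for long horizons, where the exponent of $d$ lies between $\frac12+\frac\kappa{6+2\alpha}$ and $\frac12+\frac\kappa2$. Our upper bound also loses a factor $C_\xi d^\xi$, which may be replaceable by logarithms. Finally, the algorithm uses exact log-concave sampling and distances to the zero sets of the losses, and we have not analyzed its running time.

## References

- [ACCD22] H. Asi, K. Chadha, G. Cheng, J. Duchi. Private optimization in the interpolation regime: faster rates and hardness results. ICML 2022.
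- [AFK+26] H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, K. Talwar. A few experts suffice: near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113.
- [AFKT23] H. Asi, V. Feldman, T. Koren, K. Talwar. Near-optimal algorithms for private online optimization in the realizable regime. ICML 2023; arXiv:2302.14154.
- [AFKT23b] H. Asi, V. Feldman, T. Koren, K. Talwar. Private online prediction from experts: separations and faster rates. COLT 2023.
- [AKLT24] H. Asi, T. Koren, D. Liu, K. Talwar. Private online learning via lazy algorithms. arXiv:2406.03620.
- [AW02] R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. IEEE Trans. Inf. Theory, 2002.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CWZ23] T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. 2023.
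- [DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [DTTZ14] C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss. STOC 2014.
- [Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.
- [GLL22] S. Gopi, Y. T. Lee, D. Liu. Private convex optimization via exponential mechanism. COLT 2022.
- [JRSS23] P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML 2023.
- [KMS+21] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. ICML 2021.
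- [Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- [LY26] B. Li, P. Ye. Private online prediction from experts with small losses. arXiv:2610.29575.
- [Nar24] S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. 2024.
- [PH24] V. Portella, N. Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714.
- [WLYZ22] P. Wang, Y. Lei, Y. Ying, D.-X. Zhou. Differentially private stochastic gradient descent with low-noise. arXiv:2209.04188.

## A Concentration and tracing

*Proof of Lemma 2.* Part 1 is the Herbst bound for strongly log-concave measures [Led01, Chapter 5].

For part 2, let $H=\operatorname{dist}(F,S)$, which is $G$-Lipschitz. By part 1,
$$e^{-2D}\le\mu(H=0)\le e^{-\mu(H)^2/2G^2},$$
so $\mu(H)\le2G\sqrt D$. Part 1 also gives $H\le\mu(H)+G\sqrt{2D}$ with probability $1-e^{-D}$.

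For part 3, take $s=-1$ in part 1. This gives $1=\mu(e^{-Z})\le e^{-\mu(Z)+G^2/2}$, so $\mu(Z)\le G^2/2$. Now apply part 1 again. ∎

*Proof of Lemma 3.* Let $Y'$ be the output when $Z_t$ is replaced by $Z_t'$. Fix all the inputs, and put $H=F(Z_t,\cdot)$. Apply the privacy inequality to the level sets of the positive and negative parts of $H$. Integrating gives
$$|\mathbb EH(Y)-\mathbb EH(Y')|\le(e^\varepsilon-1)\,\mathbb E|H(Y')|+2\delta\sup|H|.$$
Now average over the inputs. The output $Y'$ is independent of $Z_t$, so $\mathbb EF(Z_t,Y')=0$. The pair $(Z_t,Y')$ has the same law as $(Z'_t,Y)$, and $e^\varepsilon-1\le2\varepsilon$. ∎
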